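# A Short Proof of Hidden Convexity in Pipeline Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandi and Loke (2018) showed that flow control in a Pipeline Queue reduces to a quasi-convex feasibility problem at each risk level. Their proof uses six lemmas, divided according to the types of vertices and edges. We replace them by one recursion along a cohort of jobs. The setting is theirs: a proper and simple network, independent randomness, bounded arrivals, a known initial state, controls fixed in advance, and the binomial moment generating function extended to real numbers of trials. We obtain an exact reformulation that is convex, of polynomial size, and monotone in the risk level, which justifies bisection.

*Key words*: Optimal control, Queueing networks, Convex optimization, Entropic risk

## 1. Introduction

Transient control of a queueing network is difficult because today's decisions change the distribution of tomorrow's state. Bandi and Loke (2018), hereafter BL, addressed this by indexing jobs by their present delay and by imposing capacity and waiting targets through the entropic risk

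$$\rho_k(Z)=k\log \mathbb E\exp(Z/k),\qquad k>0 .$$

Their main result (Theorem 2 of BL) gives a quasi-convex reformulation of these constraints for fixed $k$, so that the best $k$ can be found by bisection. This paper gives a short, self-contained proof of that result.

### 1.1. Earlier Approaches

**Pipeline Invariance.** The underlying technique comes from the workforce model of Jaillet, Loke and Sim (2022), first circulated in 2018. Decisions are written as ratios of new variables, binomial transitions are integrated out backward in time, and the resulting perspective functions are bounded by auxiliary variables. We use all three ideas.

**Pipeline Queues.** BL carry this technique to networks. Their Lemmas 3–8 treat two kinds of server, three kinds of queue inflow, and the push constraints. They write out three iterated expansions and obtain two more by analogy. Our routing variables and their starting values are essentially those of BL's Lemmas 4 and 7. Zhou et al. (2022) and Zhu et al. (2023) develop the framework for particular healthcare networks, and the former also use independence between cohorts. Our detailed comparison is with BL, and we know of no later simplification of their general theorem.

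**Entropy and Flow Variables.** We use the two-point case of the Gibbs variational formula (see Dupuis and Ellis 1997). BL and Jaillet et al. mention the resulting relative-entropy interpretation of $\rho_k$. Replacing proportions by flows goes back at least to Manne (1960).

### 1.2. Our Approach: One Recursion per Cohort

The jobs that complete service are the jobs retained minus the jobs that survive. After this substitution, every constraint, at a server or at a queue, is a weighted sum of server contents, together with pushes and external arrivals. We collect the terms belonging to each cohort *before* taking expectations. Only one calculation then remains, whatever the network.

Each step of that calculation is a maximum of linear functions. This one representation gives convexity, handles empty cohorts, and shows monotonicity in $k$.

### 1.3. Contributions and Structure of Paper

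Under BL's hypotheses and their convention for fractional counts, both stated in §2, we obtain the following.

1. ***Simplicity:*** One argument, with no auxiliary lemmas, covers all constraints and all mixtures of edges (§3.2).
2. ***Convexity:*** The reformulation is exact and convex (Theorem 1). BL assert convexity only when each server feeds at most one queue.
3. ***Size:*** With a bounded number of targets per queue and period, the number of inequalities is quadratic in the horizon (Corollary 1). BL's bound is cubic.

In §4 we discuss fractional counts, and a step in BL's calculation that our proof avoids and that is not exact.

**Notation:** We write $v\sim e$ if edge $e$ leaves vertex $v$, and $e\sim v$ if it enters $v$.

## 2. The Pipeline Queue Framework

### 2.1. The Model

The network has a source $I$, a sink $O$, servers $\mathcal S$ and queues $\mathcal Q$. It is *proper* if no queue feeds a queue, and *simple* if jobs leave queues only by being pushed. A proper and simple P-Queue has four kinds of edges:

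- *Arrival edges* lead from $I$ to a server or a queue.
- *Push edges* lead from a queue to a server or to $O$.
- *Decision edges* lead from a server to a queue or to $O$.
- *Completion edges* lead from a server to a queue or to $O$, with at most one per server.

BL call the first and last kinds flow edges. Each server has exactly one incoming edge. Cycles are allowed, and a queue may receive several kinds of edges.

Let $x_v^{t,s}$ be the number of jobs at $v$ with delay $s\in\{0,\dots,M\}$ in period $t\in\{0,\dots,T\}$. Jobs older than $M$ leave the model. The initial state $x^{0,\cdot}\ge0$ is known.

A *policy* consists of amounts $p_e^{t,s}\ge 0$ on push edges and proportions $\alpha_e^{t,s}\ge0$ on decision edges, all chosen at time $0$. For each server, period and delay, the proportions sum to at most $1$.

### 2.2. Dynamics

Let $d_v^{t,s}\in[0,1]$ be given survival probabilities. For $1\le t\le T$ and $1\le s\le M$, a server $v$ and a queue $w$ evolve by

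$$x_v^{t,s}=\mathrm{Bin}(n_v^{t,s},d_v^{t,s}),\qquad n_v^{t,s}=\Big(1-\sum_{\substack{v\sim e\\ e\text{ decision}}}\alpha_e^{t-1,s-1}\Big)x_v^{t-1,s-1},\tag{1}$$

$$x_w^{t,s}=x_w^{t-1,s-1}-\sum_{w\sim e}p_e^{t,s}.\tag{2}$$

At every server or queue $v$, the new jobs are $x_v^{t,0}=\sum_{e\sim v}F_e^t$. With $u$ denoting the tail of $e$,

$$F_e^t=\begin{cases}\Lambda_e^t&\text{on an arrival edge},\\ \sum_{s=1}^M p_e^{t,s}&\text{on a push edge},\\ \sum_{s=1}^M\alpha_e^{t-1,s-1}x_u^{t-1,s-1}&\text{on a decision edge},\\ \sum_{s=1}^M(n_u^{t,s}-x_u^{t,s})&\text{on a completion edge}.\end{cases}\tag{3}$$

BL write the completions $n-x$ by their distribution, $\mathrm{Bin}(n,1-d)$.

**Assumption 1 (Independence).** Given the past, the binomial draws and arrivals of each period are independent. The arrivals are independent of the past.

**Assumption 2 (Arrivals).** The arrivals $\Lambda_e^t$ are nonnegative and bounded.

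The counts $n$ in (1) need not be integers. Exactly as in BL's proofs, expectations are computed by the rule

$$\mathbb E\big[e^{z\,\mathrm{Bin}(n,d)}\mid\text{past}\big]=(1-d+de^z)^n\qquad\text{for all real } n\ge0 .\tag{4}$$

This rule turns the exponential of an affine function of the current draws into the exponential of an affine function of earlier ones. Applied backward in time, it therefore defines $\rho_k(Z)$ for every $Z$ affine in the states. When all counts are integers, it gives the ordinary expectation.

## 3. The Control Problem and Its Convex Formulation

The P-Queue Model, equation (16) of BL, minimizes $k$ subject to $\rho_k(Z)\le0$ for each of the quantities

$$\frac{\sum_s x_v^{t,s}-\kappa_v}{\theta},\qquad \frac{\sum_s a_{w,i}^s x_w^{t,s}-b_{w,i}^t}{\theta_{w,i}^t},\qquad \frac{-x_w^{t,s}}{\theta}\quad(s\ge1),\tag{5}$$

where $v\in\mathcal S$, $w\in\mathcal Q$ and $1\le t\le T$. These are the capacity, queue and push constraints, the last rewritten using (2). The scales $\theta,\theta_{w,i}^t$ are positive, and the coefficients $a_{w,i}^s$ may have either sign. We need only that each $Z$ is affine.

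### 3.1. Convexity of the P-Queue Model

**Theorem 1.** *Consider a proper and simple P-Queue with known initial state, under Assumptions 1 and 2 and rule (4). Let $\mathcal Z$ be any set of $N$ affine functions of $(p,x)$, such as (5). For each $k>0$, the system (10), (13) below, in the pushes $p$ and auxiliary variables $(\beta,\gamma,\xi)$, has these properties.*

*i. It is convex. Besides the linear constraints (10), it has $O\big(N(|\mathcal S|M+|\mathcal Q|)T\big)$ inequalities.*

*ii. A policy $(p,\alpha)$ satisfies $\rho_k(Z)\le 0$ for all $Z\in\mathcal Z$ if and only if the system has a solution with these pushes and with $\gamma=\alpha\beta$. Every solution yields such a policy.*

*iii. A solution at level $k$ is also a solution at every larger level.*

*In particular, the infimum of the feasible levels can be found by bisection on $k$.*

Convex constraints are quasi-convex, so Theorem 1 contains Theorem 2 of BL.

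### 3.2. Proof of Theorem 1

**Step 1: Collect terms by cohort.** Call a triple $(v,t,s)$ with $v\in\mathcal S$ a *cell*. A *cohort* is a maximal diagonal of cells $(v,t+j,s+j)$, $j=0,\dots,m$. Within a cohort, write $X_j$ for the content of cell $j$, write $\alpha_{j,e}$ for its routing proportions, and put $r_j=1-\sum_e\alpha_{j,e}$. Then (1) reads

$$X_{j+1}=\mathrm{Bin}(r_jX_j,d_j),\qquad 0\le j<m,$$

where $d_j$ is the corresponding survival probability. We also regard each external arrival $\Lambda_e^t$ at a queue as a cohort with one cell ($m=0$). In every cohort, $X_0$ is either an arrival or deterministic, being an initial state or a total push.

Queues are fed only by arrivals and servers, and are drained only by pushes. By (2) and (3), each queue state is therefore an affine function of the pushes, the arrivals, and the outflows $\alpha_{j,e}X_j$ and $r_jX_j-X_{j+1}$. Substituting into any $Z\in\mathcal Z$ gives

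$$Z=\ell(p)+\sum_{\text{cohorts }C}Z_C,\qquad Z_C=\sum_{j=0}^m\Big(c_j+\sum_e c_{j,e}\,\alpha_{j,e}\Big)X_j .\tag{6}$$

Here $\ell$ is affine, and the sum over $e$ is empty for $j=m$. The constants $c$ depend on $Z$ and $C$, but not on the policy or on $k$.

Because pushes are deterministic, no cohort's starting mass depends on another cohort, even if the network has cycles. Different cohorts thus involve separate, independent draws, and

$$\rho_k(Z)=\ell(p)+\sum_C\rho_k(Z_C).\tag{7}$$

**Step 2: Integrate one cohort.** Put $h_j(z)=k\log(1-d_j+d_je^{z/k})$. By (4), integrating out $X_{j+1}$ replaces a term $zX_{j+1}$ by $r_jh_j(z)X_j$. Doing this for $X_m,\dots,X_1$ gives $\rho_k(Z_C)=\rho_k(V_0X_0)$, where

$$V_m=c_m,\qquad V_j=c_j+\sum_e c_{j,e}\alpha_{j,e}+r_jh_j(V_{j+1}).\tag{8}$$

If $X_0$ is deterministic, set $\beta_0=X_0$ and $\Phi_C(z)=z$. If $X_0$ is an arrival, set $\beta_0=1$ and $\Phi_C(z)=\rho_k(zX_0)$. In both cases

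$$\rho_k(Z_C)=\Phi_C(\beta_0V_0).\tag{9}$$

The function $\Phi_C$ is finite by Assumption 2. It is convex in $z$ by Hölder's inequality, nondecreasing in $z$ because $X_0\ge0$, and nonincreasing in $k$ by Jensen's inequality.

**Step 3: Replace proportions by flows.** Put $\gamma_{j,e}=\alpha_{j,e}\beta_j$ and $\beta_{j+1}=r_j\beta_j$. These are the flows that would occur if no job ever completed service. They satisfy the linear constraints

$$p,\beta,\gamma\ge0,\qquad \beta_{j+1}=\beta_j-\sum_e\gamma_{j,e},\qquad \beta_0\text{ as in Step 2}.\tag{10}$$

Conversely, every solution of (10) comes from a policy. Take $\alpha_{j,e}=\gamma_{j,e}/\beta_j$ if $\beta_j>0$. If $\beta_j=0$, take $\alpha_{j,e}=0$, noting that (10) then forces $\gamma_{j,e}=\beta_{j+1}=0$.

For $0<d_j<1$ and $q\in\Delta_j:=[0,1]$, let

$$K_j(q)=q\log\frac q{d_j}+(1-q)\log\frac{1-q}{1-d_j}\ \ge0,$$

with $0\log0=0$. The concave function $qz-kK_j(q)$ is stationary at $q=d_je^{z/k}/(1-d_j+d_je^{z/k})$, where it equals $h_j(z)$. Hence

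$$h_j(z)=\max_{q\in\Delta_j}\{qz-kK_j(q)\}.$$

For $d_j\in\{0,1\}$ the same formula holds with $\Delta_j=\{d_j\}$ and $K_j=0$. For $\beta\ge0$, define

$$H_j(\beta,\xi)=\max_{q\in\Delta_j}\{q\xi-k\beta K_j(q)\}.\tag{11}$$

Then $\beta h_j(z)=H_j(\beta,\beta z)$, including when $\beta=0$. Multiplying (8) by $\beta_j$ shows that $W_j:=\beta_jV_j$ satisfies

$$W_m=c_m\beta_m,\qquad W_j=c_j\beta_j+\sum_ec_{j,e}\gamma_{j,e}+H_j(\beta_{j+1},W_{j+1}).\tag{12}$$

**Step 4: Write down the system.** For each $Z\in\mathcal Z$, introduce one variable $\xi_j$ per cell of each cohort, and impose

$$\begin{aligned}
&\xi_m\ge c_m\beta_m&&\text{in each cohort},\\
&\xi_j\ge c_j\beta_j+\sum_ec_{j,e}\gamma_{j,e}+H_j(\beta_{j+1},\xi_{j+1})&&\text{in each cohort, for }j<m,\\
&\ell(p)+\sum_C\Phi_C(\xi_0^C)\le0 .
\end{aligned}\tag{13}$$

By (11), $H_j$ is jointly convex in $(\beta,\xi)$, nondecreasing in $\xi$, and nonincreasing in $k$.

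Convexity of $H_j$ and $\Phi_C$ gives (i), since (13) has one inequality per cell and one more.

If a policy satisfies $\rho_k(Z)\le0$, then $\xi=W$ solves (13), by (7), (9) and (12). Conversely, take a solution of (10) and (13), and any policy with these pushes and $\gamma=\alpha\beta$; Step 3 supplies one. Since $H_j$ is nondecreasing in $\xi$, backward induction gives $\xi_j\ge W_j$. Therefore

$$\rho_k(Z)=\ell(p)+\sum_C\Phi_C(W_0^C)\le \ell(p)+\sum_C\Phi_C(\xi_0^C)\le0 .$$

This proves (ii).

Finally, $k$ enters only through $H_j$ and $\Phi_C$, and both are nonincreasing in $k$. This proves (iii). □

### 3.3. Tractability of the P-Queue Model

The system is explicit once the moment generating functions of the arrivals are given. Indeed, $H_j(\beta,\xi)=\beta h_j(\xi/\beta)$ for $\beta>0$, and $H_j(0,\xi)=\max_{q\in\Delta_j}q\xi$. Starting from a feasible level $\bar k$, bisection finds a feasible level within $\varepsilon<\bar k$ of the infimum after $\lceil\log_2(\bar k/\varepsilon)\rceil$ convex feasibility problems. As in BL, tractability refers to a reformulation of polynomial size; we make no claim about bit complexity.

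**Corollary 1.** *Under the hypotheses of Theorem 1, suppose that $\mathcal S$ and $\mathcal Q$ are nonempty and that there are at most $J\ge1$ queue constraints per queue and period. For fixed $k$, the constraints (5) have an exact convex reformulation with $O(J|\mathcal S||\mathcal Q|MT^2)$ inequalities.*

*Proof of Corollary 1.* Omit from (13) the cohorts with $Z_C=0$. Each of the $|\mathcal S|T$ capacity constraints then involves $O(MT)$ cells. Each of the at most $J|\mathcal Q|T$ queue constraints involves $O(|\mathcal S|MT)$ cells.

A push constraint with $s\ge t$ is deterministic, so it is a single linear inequality. Along a diagonal $t-s=\text{const}>0$, the state $x_w^{t,s}$ decreases by deterministic nonnegative amounts. The last push constraint on that diagonal therefore implies the others. This leaves at most $|\mathcal Q|T$ random push constraints, each involving $O(|\mathcal S|MT)$ cells.

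Finally, (10) has $O(|\mathcal S||\mathcal Q|MT)$ constraints. □

For bounded $J$, this improves the bound $O(|\mathcal S||\mathcal Q|MT^3)$ in Theorem 3 of BL.

## 4. Discussions

The proof above does not depend on this section.

**Fractional Counts.** For noninteger $n$, rule (4) is a modeling convention, but it is conservative for a genuine random process. Realize $\mathrm{Bin}(n,d)$ as $\mathrm{Bin}(\lfloor n\rfloor,d)+\varphi B$, where $\varphi=n-\lfloor n\rfloor$ and $B$ is an independent Bernoulli($d$) variable. Since $h_j$ is convex and $h_j(0)=0$,

$$\lfloor n\rfloor h_j(z)+h_j(\varphi z)\le nh_j(z).$$

Step 1 is unchanged, and each integration in Step 2 becomes an upper bound. By Markov's inequality, every feasible policy satisfies $\mathbb P[Z>u]\le e^{-u/k}$ in this process, for all $u>0$ and $Z\in\mathcal Z$.

**Dependence Within a Cohort.** BL's Lemma 6 adds the risks of a queue's inflows in different periods. Those inflows can come from the same cohort, so this step is not exact.

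For example, place one job in a server with $d=1/2$ that feeds an empty queue, with no other activity. Let $A_t$ indicate completion in period $t$. Take $k=1$ and the waiting-time quantity

$$Z=2\log2\,\sum_s\big(s-\tfrac12\big)x_w^{2,s}=(A_1-A_2)\log2 .$$

Then $\mathbb Ee^Z=11/8$, which is also what (8) gives. Separating the two periods gives $\frac32\cdot\frac78=21/16$, which understates the risk. Our system therefore differs from BL's, although the statement of their theorem stands.

**Other Readings of the Model.** One could read BL's completions as draws $\mathrm{Bin}(n,1-d)$ made independently of the survivors. A completion term with coefficient $c$ then adds $\beta_{j+1}k\log(d_j+(1-d_j)e^{c/k})$ to the recursions in (12) and (13). This term is linear in $\beta$ and nonincreasing in $k$, so Theorem 1 still holds.

One could also let the arrivals depend on each other, while remaining independent of the service randomness. Conditioning on them first replaces the arrival terms of $\sum_C\Phi_C(\xi_0^C)$ by the single term $\rho_k\big(\sum_C\xi_0^CX_0^C\big)$, summed over arrival cohorts. This term has the same convexity and monotonicity properties, so the proof again applies.

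## 5. Conclusions

Deterministic pushes split a Pipeline Queue into independent cohorts, and conservation of jobs puts every constraint into the form (6). The reformulation theorem then follows from the single recursion (12). Policies whose pushes react to the observed state would couple the cohorts. They lie outside both BL's theorem and ours.

## References

Bandi, C., G. G. Loke. 2018. Exploiting hidden convexity for optimal flow control in queueing networks. Preprint, SSRN 3190874.

Dupuis, P., R. S. Ellis. 1997. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, New York.

Jaillet, P., G. G. Loke, M. Sim. 2022. Strategic workforce planning under uncertainty. *Operations Research* **70**(2) 1042–1065. Earlier version (2018): Risk-based manpower planning: A tractable multi-period model, SSRN 3168168.

Manne, A. S. 1960. Linear programming and sequential decisions. *Management Science* **6**(3) 259–267.

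Zhou, M., G. G. Loke, C. Bandi, Z. Q. G. Liau, W. Wang. 2022. Intraday scheduling with patient re-entries and variability in behaviours. *Manufacturing & Service Operations Management* **24**(1) 561–579.

Zhu, T., N. T. B. Yeo, S. Y. Gao, G. G. Loke. 2023. Inventory-responsive donor-management policy: A tandem queueing network model. *Manufacturing & Service Operations Management*. doi:10.1287/msom.2023.1228.
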